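# δ-k-means can climb: small noise reverses Lloyd's algorithm from dimension three on

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum clustering algorithm q-means and its successors are analysed by showing that each iteration is a step of δ-k-means, that is, of Lloyd's algorithm with errors of size δ. We ask whether a small δ, chosen independently of the number of data points, keeps the cost from rising over a whole run. For two clusters the answer is yes in dimension at most two and no in every higher dimension. The failure needs no adversary. For every small σ we construct a bounded dataset in $\mathbb R^3$ on which Lloyd's algorithm with Gaussian noise of size σ starts within $O(\sigma^2)$ of the optimal cost and, with high probability, is worse by a constant factor after $\sigma^{-2-\varepsilon}$ iterations. The exponent 2 is optimal, and mini-batch noise has the same effect. We also show that the stopping threshold of δ-k-means must have order $\sqrt\delta$, rather than δ, to protect its output.

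## 1 Introduction

Lloyd's k-means algorithm never increases the cost of a clustering. Any guarantee on the initial centroids therefore survives, however long the algorithm runs. For very large datasets, exact iterations are replaced by approximate ones. The q-means algorithm of Kerenidis, Landman, Luongo and Prakash [KLLP19] performs an iteration with error δ in time polynomial in $1/\delta$ and polylogarithmic in the number $N$ of points. Its speedup depends on δ not having to shrink with $N$.

One approximate iteration raises the cost by at most $O(\delta)$. It is natural to expect that these increases cannot add up, since away from its fixed points Lloyd's algorithm gains more than the errors lose. We show that this expectation is correct for two clusters in the plane and false in dimension three, even for independent unbiased errors.

### 1.1 Related work

The δ-k-means algorithm was defined in [KLLP19], where it is analysed on well-clusterable data and compared with k-means by simulation. Cornelissen, Doriguello, Luongo and Tang [CDLT23] and Chen et al. [CRS+25] gave faster quantum and classical implementations. Their guarantees concern one iteration, and [CRS+25] includes a near-monotonicity bound for a damped variant. Schwartzman [Sch23] proved descent for mini-batch k-means with early stopping, and the easy half of our Result 3 is an argument of the same kind. The convergence results of [TM17, SMD22] use decreasing learning rates.

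Bolte, Le, Moulines and Pauwels [BLMP24] proved that subgradient methods for a fixed semialgebraic function tolerate small persistent errors. The admissible error depends on the function, which here means on the dataset. Such arguments rest on Sard's theorem, whose failure is known to allow pathological dynamics [Río22]. Noise is also known to cause cycling, and drift along manifolds of minimizers [CS18, DML21, SSP24]. We know of no earlier result deciding whether noisy Lloyd iterations are stable uniformly over datasets.

Our construction adapts three known ideas:

- Whitney's function that is not constant on an arc of critical points [Whi35];
- the representation of functions of small Fourier norm by ridge functions [Bar93, Bre93];
- the Brownian ratchet [Rei02], analysed with a corrector as in periodic homogenization [BLP78].

The work lies in realizing all three inside the 2-means cost of a bounded dataset.

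### 1.2 The k-means algorithm

For a probability measure μ on $\mathbb R^d$ and centroids $c=(c_1,\dots,c_k)$, the cost is
$$F_\mu(c)=\int\min_j|x-c_j|^2\,d\mu(x).$$
A dataset $V=(v_1,\dots,v_N)$ is identified with its uniform measure, and $\mathrm{OPT}=\min F_V$. An iteration of Lloyd's algorithm [Llo82] assigns each point to its nearest centroid, with ties going to the lowest index. It then moves each centroid to the mean of its cluster. A centroid whose cluster is empty stays in place.

### 1.3 δ-k-means

In a step of δ-k-means, a point $v$ may receive any label $j$ with
$$|v-c_j^t|^2\le\min_l|v-c^t_l|^2+\delta .$$
If $\bar c_j$ is the mean of the points labelled $j$, the new centroid may be any point with $|c_j^{t+1}-\bar c_j|<\delta/2$. The stopping rule of [KLLP19] ends the run when
$$\frac1k\sum_j|c_j^{t+1}-c_j^t|\le\tau+\frac\delta2. \tag{1}$$
Runs are considered without this rule unless we say otherwise. We define the *worst-case climb*
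$$D_{k,d}(\delta)=\sup\big(F_V(c^T)-F_V(c^0)\big).$$
The supremum is over all datasets and initial centroids in the unit ball of $\mathbb R^d$, all $T$, and all runs.

We also study two random iterations with exact labels. The *Gaussian iteration* adds independent $\mathcal N(0,\sigma^2I)$ vectors to the cluster means, which is the centroid noise suggested in [KLLP19]. The *mini-batch iteration* [CRS+25, Algorithm 2] performs each Lloyd step on $B$ fresh uniform samples from $V$.

### 1.4 Our results

Our main result, stated formally as Theorem 5.1, is that arbitrarily small random errors can drive the algorithm uphill.

**Result 1.** *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. For every small σ there are a dataset in a fixed ball of $\mathbb R^3$ and two centroids of cost $\mathrm{OPT}+O(\sigma^2)$ from which, with high probability, the Gaussian iteration has cost at least $\mathrm{OPT}+\kappa$ at all times $\sigma^{-2-\varepsilon}\le t\le\sigma^{-10}$. On the same dataset, this also holds for the mini-batch iteration with $B=\Theta(\sigma^{-2})$.*

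A Gaussian step in $\mathbb R^3$ raises the expected cost by at most $3\sigma^2$ (Claim 3.1). So $\Omega(\sigma^{-2})$ iterations are necessary. For two clusters the dimension is optimal as well.

**Result 2.** *$D_{2,d}(\delta)\to0$ as $\delta\to0$ if and only if $d\le2$. For all $k\ge2$, $d\ge3$ and $\delta>0$, the climb $D_{k,d}(\delta)$ is at least a positive absolute constant.*

A stopping rule can prevent the climb. We determine how large its threshold must be.

**Result 3.** *For clusters of size $\Omega(N/k)$, a threshold $\tau=O(\sqrt\delta)$ in (1) ensures that the output costs at most $F_V(c^0)+2\delta$. With $\tau\le\sqrt\delta/4$, the output can cost a constant more than the input, already for $k=4$ and $d=3$.*

The datasets depend on the noise level, and the constants we obtain are small. The results concern δ-k-means and the two noise models above. We do not analyse the noise of a particular quantum circuit, and the per-iteration theorems for q-means are unaffected. A translation puts our datasets in the normalization $1\le|v_i|^2\le\eta=O(1)$ of [KLLP19].

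## 2 Preliminaries

The letter $C$ and the $O(\cdot)$ notation denote constants that do not depend on the noise level. We use the following tools.

**Theorem 2.1** (Sard's theorem for $C^{1,1}$ functions [Bat93]). *If $g:\mathbb R^2\to\mathbb R$ has a Lipschitz gradient, then $\{g(w):\nabla g(w)=0\}$ has measure zero.*

**Theorem 2.2** (Gaussian coupling [Zai87]). *A sum $S$ of independent centred vectors in $\mathbb R^n$, each of norm at most $b$, can be coupled with a centred Gaussian vector $Z$ of the same covariance so that, for a given $t>0$, $\Pr(|S-Z|>t)\le C_ne^{-t/(C_nb)}$.*

**Theorem 2.3** (Uniform approximation for VC classes [vdVW96]). *Let μ be a probability measure on a ball of radius $R$ in $\mathbb R^3$, and let $N\ge2$. There is a dataset of $N$ points in this ball whose moments of order at most two, restricted to any open or closed halfspace, are within $C_R\sqrt{\log N/N}$ of those of μ.*

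If $g(u)=\int e^{i\langle\xi,u\rangle}d\hat g(\xi)$ for a complex measure $\hat g$ on $\mathbb R^3$, we put
$$\|g\|_s=\int(1+|\xi|)^s\,d|\hat g|(\xi),\qquad s\ge0 .$$
The *spectrum* of $g$ is the support of $\hat g$. These norms are submultiplicative, and $\|g\|_0$ is invariant under affine changes of variable. If $\|g\|_s<\infty$ with $2<s<3$, then the Hessian of $g$ is Hölder continuous with exponent $s-2$.

**Claim 2.4.** *Let $g$ be supported in $[-2,2]^3$. Let $X$ be a product of three arithmetic progressions, each with difference at least 1 and at most $b\ge2$ terms. Then, for an absolute constant $C_0$,*
$$\Big\|\sum_{x\in X}g(\cdot-x)\Big\|_0\le C_0(\log b)^3\|g\|_0 .$$

*Proof.* Fix $\chi\in C_c^\infty$ equal to 1 on $[-2,2]^3$. Since $g=\int\chi e^{i\langle\xi,\cdot\rangle}d\hat g(\xi)$, it suffices to bound the sum of the translates of $\chi e^{i\langle\xi,\cdot\rangle}$ uniformly in ξ. The Fourier transform of this sum is $\hat\chi(\cdot-\xi)$ times a product of three Dirichlet kernels. The modulus of that product has integral $O(\log^3b)$ over every cube of side $2\pi$, and $\hat\chi$ decays rapidly. ∎

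## 3 Modelling two clusters by a hyperplane

We begin with the effect of one step. Let $p_j$ be the fraction of points labelled $j$.

**Claim 3.1.** *A step of δ-k-means satisfies*
$$F_V(c^{t+1})\le F_V(c^t)+\delta+\sum_jp_j|c_j^{t+1}-\bar c_j|^2-\sum_jp_j|c_j^t-\bar c_j|^2 .$$
*With exact labels, this holds without the term δ and for arbitrary $c^{t+1}$.*

*Proof.* With the labels fixed, the cost of centroids $c$ is a constant plus $\sum_j p_j|c_j-\bar c_j|^2$. This is at most $F_V(c^t)+\delta$ at $c^t$, and at least $F_V(c^{t+1})$ at $c^{t+1}$. ∎

Now let $k=2$. Write $x=(x',x_d)$, and let $w\in\mathbb R^d$ stand for the hyperplane $x_d=\langle w,(x',1)\rangle$. For a compactly supported probability measure μ of mean zero, and for $E\ge0$, define
$$H_\mu(w)=\int\big|x_d-\langle w,(x',1)\rangle\big|\,d\mu(x),\qquad K_E(w)=\sqrt{E(1+|w'|^2)+w_d^2}.$$
The convex function $H_\mu$ is a form of the support function of the lift zonoid of μ [KM98].

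Split $\mu=\mu_++\mu_-$ into nonzero parts carried by the closed halfspaces above and below $w$. Put
$$H=H_\mu(w),\qquad y=-\int(x',1)\,d(\mu_+-\mu_-),\qquad z=\int x_d\,d(\mu_+-\mu_-)=H-\langle w,y\rangle .$$
Then $y$ is a subgradient of $H_\mu$ at $w$. Since μ has mean zero, the masses, the means and the between-cluster variance are
$$p_\pm=\frac{1\mp y_d}2,\qquad \bar c_\pm=\pm\frac{(-y',z)}{1\mp y_d},\qquad E=\sum_\pm p_\pm|\bar c_\pm|^2=\frac{|y'|^2+z^2}{1-y_d^2}. \tag{2}$$
If $c=(c_+,c_-)$ has bisector $w$, with $c_+$ above it, then
$$F_\mu(c)=\int|x|^2d\mu-E+\sum_\pm p_\pm|c_\pm-\bar c_\pm|^2. \tag{3}$$
When $z>0$, the bisector of $\bar c_+$ and $\bar c_-$ is
$$\Phi(w,H,y)=(y',Ey_d)/z .$$
Thus Φ is Lloyd's iteration acting on hyperplanes.

**Claim 3.2.** *Regard $z$, $E$ and Φ as functions of $(w,H,y)$.*

1. *$H\le K_E(w)$.*
2. *If $z>0$ and $\Phi=w$, then $H=K_E(w)$ and $y=\nabla K_E(w)$.*
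3. *If $H=K_{E_0}(w)$ and $y=\nabla K_{E_0}(w)$ for some $E_0>0$, then $E=E_0$ and $\Phi=w$.*

*Proof.* Two applications of Cauchy–Schwarz give
$$H=z+\langle y',w'\rangle+y_dw_d\le\sqrt{1-y_d^2}\,\sqrt{E(1+|w'|^2)}+y_dw_d\le K_E(w).$$
We have $\nabla K_E=(Ew',w_d)/K_E$. In part 2, substituting $w=(y',Ey_d)/z$ gives $H=E/z=K_E(w)$, and then $\nabla K_E(w)=y$. In part 3 we get $z=E_0/K_{E_0}(w)$, and substitution gives both assertions. ∎

In particular, $H_\mu=K_1$ would make every $w$ a fixed point. On the line this is the degeneracy of Student's distribution with two degrees of freedom, compare [Koe93]. Our dataset will perturb it locally.

Call $F_\mu(c_1,c_2)$ a *critical value* of μ if $\mu=\mu_1+\mu_2$, where $\mu_j\ge0$ is carried by the closed Voronoi cell of $c_j$ and $\int(x-c_j)\,d\mu_j=0$.

**Claim 3.3.** *The critical values of a compactly supported probability measure on $\mathbb R^2$ form a null set.*

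*Proof.* Assume μ has mean zero. A critical value equals $\int|x|^2d\mu-E$, where $E=\sum_j\mu_j(\mathbb R^2)|c_j|^2$. We may ignore $E=0$. Then both parts are nonzero and $c_1\ne c_2$. For at least one of the two orderings of the coordinates, the bisector has the form $w$. It suffices to treat one ordering.

The function
$$g(w)=\frac{H_\mu(w)^2-w_2^2}{1+w_1^2}$$
is locally semiconvex, because $H_\mu^2$ is convex. By Claim 3.2(2) and the subgradient inequality, $g(w)=E$ and $g(\tilde w)\ge E-O(|\tilde w-w|^2)$ near $w$.

Restrict attention to $w$ in a fixed disc, and multiply $g$ by a nonnegative smooth cutoff equal to 1 near that disc. Then $g+\lambda|\cdot|^2/2$ is convex for some $\lambda>0$. Consequently $g(\tilde w)\ge E-\lambda|\tilde w-w|^2/2$ for all $\tilde w$. The Moreau envelope $u\mapsto\min_{\tilde w}(g(\tilde w)+\lambda|u-\tilde w|^2)$ has a Lipschitz gradient [RW98]. At $w$ it has value $E$ and gradient zero. Theorem 2.1 finishes the proof. ∎

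**Theorem 3.4** (Stability in the plane). *$D_{2,1}(\delta)\le D_{2,2}(\delta)\to0$ as $\delta\to0$.*

*Proof.* Suppose that runs with $\delta_n\to0$ on planar datasets $V_n$ each climb by at least $\kappa>0$. Pass to a subsequence along which $V_n\to\mu$ weakly and the initial costs converge to some $F_0$.

Fix $F_*\in(F_0,F_0+\kappa)$. For large $n$, some step has $F_{V_n}(c^t)\le F_*<F_{V_n}(c^{t+1})$. By Claim 3.1, at this step
$$F_{V_n}(c^t)\ge F_*-2\delta_n,\qquad\sum_jp_j|c_j^t-\bar c_j|^2\le2\delta_n .$$
Along a further subsequence, the centroids $c^t$ and the two cluster measures converge. Their limits show that $F_*$ is a critical value of μ. So μ has an interval of critical values, contradicting Claim 3.3. ∎

## 4 The climbing dataset

From now on $d=3$. The construction has four steps.

1. We build a function that rises from 0 to 1 along a long path, with slope much smaller than the noise.
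2. We alter it away from the path so that a bounded dataset can produce it.
3. We show that a fine periodic ripple turns noise into drift in any chosen direction.
4. We construct a measure μ for which $H_\mu$ combines the slope and the ripple.

Fix $0<\gamma\le1/25$ and put $s=2+14\gamma$.

### 4.1 Step 1: A nearly flat ascending path

**Lemma 4.1.** *There are $\zeta>0$, a geometric sequence $r_j=r_1q^{1-j}\to0$, and a compactly supported $f:\mathbb R^3\to[0,1]$ with $\|f\|_s<\infty$, $f=0$ near $-e_1$ and $f=1$ near $e_1$, such that the following holds. For each large $m$, with $\rho=r_m$, there are a path $\Gamma\subset[-1,1]^3$ with open ρ-neighbourhood $U$, and a smooth vector field $A$, satisfying:*

*(a) $|\nabla f|\le C\rho^{s-1}$ on $U$.*

*(b) $U$ is disjoint from $r_j(\mathbb Z^3+[\frac14,\frac34]^3)$ for every $j<m$.*

*(c) $|A|\le2$, $|\nabla A|\le C/\rho$ and $\|A\|_0\le C\rho^{-\gamma}$.*

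*(d) Let $0<\Delta\le\rho/C$, and let a finite sequence satisfy $u_0=(-1+\rho)e_1$ and $|u_{i+1}-u_i-\Delta A(u_i)|\le\zeta\Delta$. Then all its terms are within $\rho/2$ of Γ. Those with $i\ge C\rho^{-1-16\gamma}/\Delta$ are within $2\rho$ of $e_1$.*

*The constants do not depend on $m$.*

*Proof.* Take a large integer $q$, and put $b=\lfloor q^{(2+16\gamma)/3}\rfloor$ and $r_1=1/(10b)$. We may assume
$$q\ge1000b,\qquad \max(2,\,C_0\log^3b)\le q^\gamma,\qquad b^3>q^{2+15\gamma}.$$

*The path.* Let $Q=[-1,1]^3$. Choose a self-avoiding path $\Gamma_1$ in the grid $r_1\mathbb Z^3$ from $-e_1$ to $e_1$, interior to $Q$ except at its ends. We require it to pass straight through every point of $\{0,5r_1,\dots,5(b-1)r_1\}^3$ in direction $e_1$. For example, sweep the rows one at a time and return along the free lanes between them.

Number these points $z_1,\dots,z_{b^3}$ in the order visited, and put $S_i(u)=z_i+u/q$. The parts of $\Gamma_1$ outside the cubes $S_iQ$ are the *connectors*, numbered $0,\dots,b^3$. Let $\Gamma_m$ consist of the connectors and the paths $S_i\Gamma_{m-1}$, and take $\Gamma=\Gamma_m$.

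This is a self-avoiding path in the grid $\rho\mathbb Z^3$. Its number of edges is $b^3$ times that of $\Gamma_{m-1}$ plus $O(q^m)$, and hence is $O(b^{3m})=O(\rho^{-2-16\gamma})$. For $j<m$, it lies within sup-distance $q^{-j}\le r_j/100$ of $\Gamma_j$, which runs along the lines of the grid $r_j\mathbb Z^3$. This proves (b).

*The function.* Take a smooth compactly supported $f_0$ with values in $[0,1]$, equal to 0 near $-e_1$ and to 1 near $e_1$. Take a smooth $f_1$ with values in $[0,1]$ that equals

- $f_0$ outside a compact subset of the interior of $Q$,
- $(i-1+f_0\circ S_i^{-1})/b^3$ near $S_iQ$,
- $i/b^3$ near the $i$-th connector.

For small enough neighbourhoods these prescriptions agree where they overlap. Put $g=f_1-f_0$ and
$$f=f_0+\sum_{j\ge0}g_j,\qquad g_j=b^{-3j}\sum_{|I|=j}g\circ S_I^{-1},$$
where $S_I$ ranges over the compositions of $j$ of the maps $S_i$.

Applying Claim 2.4 $j$ times to $g$ and to its derivatives gives $\|g_j\|_l\le C(q^{\gamma+l}/b^3)^j$ for $l=0$ and $l=3$. Hölder's inequality gives the same bound for $l=s$. Since $q^{\gamma+s}<b^3$, we get $\|f\|_s<\infty$.

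By induction, near each cube $S_IQ$ of level $j$, the sum $f_0+g_0+\dots+g_{j-1}$ equals $(l+f_0\circ S_I^{-1})/b^{3j}$ for an integer $0\le l<b^{3j}$. Hence $0\le f\le1$, and $f$ is constant near every point of Γ outside the cubes of level $m$. At such points the gradient and the Hessian of $f$ vanish. Every point of $U$ is within $2\rho$ of one of them, so Hölder continuity of the Hessian gives (a).

*The field.* Work in units where $\rho=1$. Round each corner of Γ within distance $1/10$ of its vertex, using congruent copies of one smooth arc. Let $\pi(u)$ be the nearest point of the rounded curve, $t(u)$ its arclength parameter, and $T(u)$ its unit tangent. There is an absolute constant $r_0\le1/30$ such that these maps are smooth within distance $3r_0$ of the curve, away from its ends, and $\nabla t$ is $T$ times a factor in $[\frac12,2]$.

Let $t_*$ be the length of the curve minus 1, and set
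$$A(u)=\psi_1(u)\big[\psi_0(t_*-t(u))\,T(u)+\pi(u)-u\big].$$
Here $\psi_0$ is smooth and odd, with $|\psi_0|\le1$ and $\psi_0=1$ on $[\frac1{10},\infty)$. The function $\psi_1$ is a product of two smooth cutoffs. One is a function of $|u-\pi(u)|$, equal to 1 below $2r_0$ and to 0 above $3r_0$. The other is a function of $t(u)$, equal to 1 on $[\frac34,t_*+\frac14]$ and to 0 outside $[\frac12,t_*+\frac12]$. The first two bounds in (c) are immediate.

Put $\zeta=r_0/4$. For a sequence as in (d), the distances $d_i=|u_i-\pi(u_i)|$ obey
$$d_{i+1}^2\le d_i^2-2\Delta d_i(d_i-\zeta)+O(\Delta^2).$$
The parameter $t(u_i)$ increases by at least $\Delta/3$ when it is below $t_*-\frac1{10}$, and decreases when it is above $t_*+\frac1{10}$. So by induction $d_i\le r_0$ and $1\le t(u_i)\le t_*+\frac15$. Moreover $|t(u_i)-t_*|\le\frac15$ for $i\ge3t_*/\Delta$. With the bound on the number of edges, this proves (d).

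It remains to bound $\|A\|_0$. Decompose $A$ by a smooth partition of unity made of translates of one function, supported in cubes of half-side $0.6\rho$ around the grid points. Only vertices of Γ contribute. Apart from $O(1)$ vertices near the ends, each contributing $O(1)$, the piece at $x$ is $A_0((\cdot-x)/\rho)$. The smooth function $A_0$ depends only on the *type* of $x$, meaning the directions of its two edges.

Let $X_m$ be the set of inner vertices of $\Gamma_m$ of one type. It is the disjoint union of the sets $S_iX_{m-1}$ and of $O(1)$ axis-parallel progressions with difference $r_m$ and $O(q^m)$ terms. By Claim 2.4, the norms $N_m=\|\sum_{x\in X_m}A_0((\cdot-x)/r_m)\|_0$ satisfy
$$N_m\le q^\gamma N_{m-1}+Cm^3 .$$
Hence $N_m=O(q^{\gamma m})=O(\rho^{-\gamma})$. Summing over the types proves (c). ∎

### 4.2 Step 2: Moving the spectrum into a cone

A data point $x$ contributes to $H_\mu$ a function of $\langle w,(x',1)\rangle$. A bounded dataset therefore supplies only directions in a cone. We use the holes from Lemma 4.1(b) to remove all other frequencies. The change is one-sided, which will keep the starting point nearly optimal.

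**Lemma 4.2.** *There are a unit vector ν and $R\ge3$, independent of $m$, with the following property. For every real φ with $\|\varphi\|_s<\infty$ there are real functions $\tilde\varphi$ and ψ such that:*

1. *$\tilde\varphi+\psi\le\varphi$ everywhere, with equality on $U$.*
2. *$\tilde\varphi$ has spectrum in $\{\xi:|\xi|\le R|\langle\xi,\nu\rangle|\}$, and $\|\tilde\varphi\|_s\le C\|\varphi\|_s$.*
3. *$|\psi|+\rho|\nabla\psi|\le C\rho^s\|\varphi\|_s$.*

*Proof.* Let $P\ge0$ be smooth and $\mathbb Z^3$-periodic, with mean 1 and support in $\mathbb Z^3+[\frac14,\frac34]^3$. For a large integer $J$, write $P=1+P'+P''$, where $P'$ collects the Fourier modes $l\in\mathbb Z^3$ with $0<|l|_\infty<J$. Let ν be the unit vector along $(1,J,J^2)$. For these modes $l_1+Jl_2+J^2l_3$ is a nonzero integer, so $|\langle l,\nu\rangle|\ge1/(2J^2)$.

Write $\varphi=\int W_\xi\,d|\hat\varphi|(\xi)$, where $W_\xi(u)=\cos(\langle\xi,u\rangle+\theta_\xi)$. Call ξ *high* if $r_{m-1}(1+|\xi|)>J^{-2}$. For any other ξ, let $r$ be the largest $r_j$ with $r_j(1+|\xi|)\le J^{-2}$. Then $1/r\le CJ^2(1+|\xi|)$, with $C$ independent of $J$. Replace $W_\xi$ by
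$$W_\xi-(1+W_\xi)P(u/r)=\big[-1-(1+W_\xi)P'(u/r)\big]-(1+W_\xi)P''(u/r).$$
This is at most $W_\xi$, and it equals $W_\xi$ on $U$ by Lemma 4.1(b).

Each nonzero frequency of the bracket has length at most $12J/r$. Its component along ν has size at least $(\pi-1)/(J^2r)$. So it lies in the cone with $R=6J^3$. The bracket has $\|\cdot\|_s$-norm at most $C_J(1+|\xi|)^s$. The last term has norm at most
$$CJ^{2s}(1+|\xi|)^s\sum_{|l|_\infty\ge J}|\hat P(l)|\,|l|^s\le\tfrac12(1+|\xi|)^s$$
for large $J$, because $P$ is smooth.

Integrating over ξ gives a minorant of φ, equal to φ on $U$, that is a sum of three parts. The first has spectrum in the cone and norm at most $C\|\varphi\|_s$. The second has only high frequencies and norm at most $\|\varphi\|_s$. The third has norm at most $\frac12\|\varphi\|_s$.

Repeat the procedure on the third part indefinitely. Let $\tilde\varphi$ and ψ be the sums of the first and second parts. Then $\|\psi\|_s\le2\|\varphi\|_s$, and every frequency of ψ has $1+|\xi|\ge1/(C\rho)$. This gives assertion 3. ∎

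### 4.3 Step 3: A ratchet

Let $\lfloor x\rceil$ be the nearest point of $\mathbb Z^3$ to $x$, with halves rounded down. For a parameter $\lambda=(M_1,M_2,\Sigma,\alpha)$ consisting of three $3\times3$ matrices and a vector, define
$$\Psi_\lambda(x)=M_1(\lfloor x\rceil-x)+M_2\,(\alpha_i\cos2\pi x_i)_{i=1}^3 .$$
Put $\lambda_0=(I,I,I,0)$ and
$$\omega=e^{-2\pi^2}(2\pi)^{-1/2}\sum_{l\in\mathbb Z}e^{-(l+1/2)^2/2}>0 .$$
Although $\Psi_\lambda$ has mean zero over a period, in the presence of noise it produces a velocity close to $\omega\alpha$.

**Lemma 4.3.** *There is $\vartheta\in(0,\frac1{10})$ such that the following holds whenever each component of λ is within $2\vartheta$ of that of $\lambda_0$. Let $(X_t)$ be an adapted process with*
$$X_{t+1}=X_t+\Psi_\lambda(X_t)+\Sigma Z_t+\mathrm{err}_t,$$
*where $Z_t$ is a standard Gaussian vector, revealed at time $t+1$ and independent of the past. Let $n,L\ge1$ and $0<\varepsilon_1<1$. Outside an event of probability $Ce^{-L^2}$, if $|\mathrm{err}_t|\le\varepsilon_1$ for all $t<n$, then*
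$$|X_n-X_0-n\omega\alpha|\le\tfrac\zeta4\,n\omega|\alpha|+C(n\varepsilon_1+L\sqrt n).$$

*Proof.* Let $\mathcal P_\lambda$ be the transition operator of the error-free chain on $\mathbb R^3/\mathbb Z^3$, acting on bounded functions. Its kernel is a periodized Gaussian, so it is smooth in λ in operator norm. Every row of $\mathcal P_{\lambda_0}$ is the law $\pi_0$ of a standard Gaussian vector modulo $\mathbb Z^3$.

For small ϑ, therefore, $\mathcal P_\lambda$ at least halves the oscillation of a function. Its stationary law
$$\pi_\lambda=\pi_0\big(I-(\mathcal P_\lambda-\mathcal P_{\lambda_0})\big)^{-1}$$
is smooth in λ in total variation, and the velocity $v(\lambda)=\int\Psi_\lambda\,d\pi_\lambda$ is smooth as well. If $\alpha=0$, then $\Psi_\lambda$ is odd almost everywhere and $\pi_\lambda$ has an even density. So $v=0$ in that case.

Next let $M_1=M_2=\Sigma=I$. The coordinates are then independent, and each obeys
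$$X_{t+1}=\lfloor X_t\rceil+\alpha_i\cos2\pi X_t+Z_t .$$
The velocity of $X_t$ equals that of $\lfloor X_t\rceil$. Hence $v_i=\int G(\alpha_i\cos2\pi x_i)\,d\pi_\lambda$, where $G(t)=\mathbb E\lfloor t+Z\rceil$ for a standard normal $Z$. We have $G(0)=0$, and $G'(0)$ is the sum of the normal density over $\mathbb Z+\frac12$. Also $\int\cos2\pi x_i\,d\pi_0=e^{-2\pi^2}$. Thus $\partial_\alpha v(\lambda_0)=\omega I$. Integrating $\partial_\alpha v$ from $\alpha=0$ gives, for small ϑ,
$$|v(\lambda)-\omega\alpha|\le\tfrac\zeta4\,\omega|\alpha|.$$

The corrector $\chi=\sum_{t\ge0}\mathcal P_\lambda^t(\Psi_\lambda-v)$ is uniformly bounded and satisfies $\chi=\Psi_\lambda-v+\mathcal P_\lambda\chi$. Here $\mathcal P_\lambda\chi(x)$ is a Gaussian smoothing of χ evaluated at $x+\Psi_\lambda(x)$. So χ is uniformly Lipschitz on each open cell where $\lfloor x\rceil$ is constant.

Put $Y_{t+1}=X_{t+1}-\mathrm{err}_t$. Then $X_n-X_0-nv$ equals
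$$O(1)+\sum_{t<n}\big[\Sigma Z_t+\chi(Y_{t+1})-\mathcal P_\lambda\chi(X_t)\big]+\sum_{t<n}\big[\mathrm{err}_t+\chi(X_{t+1})-\chi(Y_{t+1})\big].$$
The first sum is a Gaussian vector plus a martingale with bounded increments. If $|\mathrm{err}_t|\le\varepsilon_1$, the corresponding term of the second sum is $O(\varepsilon_1)$, unless $Y_{t+1}$ is within $\varepsilon_1$ of a cell wall. In that case it is $O(1)$, and that case has conditional probability $O(\varepsilon_1)$. The Gaussian tail bound and Azuma's inequality, applied to the first sum and to the number of such cases, finish the proof. ∎

### 4.4 Step 4: Dataset creation

We use the orthonormal basis
$$o_i=\tfrac1{\sqrt3}\big(\sqrt2\cos\tfrac{2\pi i}3,\ \sqrt2\sin\tfrac{2\pi i}3,\ 1\big),\qquad i=1,2,3 .$$
Let $\mathbb L_h$ be the lattice generated by $ho_1,ho_2,ho_3$. Fix $\ell_0\le1/20$.

A function is a *ridge sum* if, on $|w|\le\ell_0$, it is an affine function plus a sum or integral of terms $g(\langle\xi,w\rangle)$. Here $|\xi|=1$, $\xi_3\ge1/R$ and $g\in C^2[-\ell_0,\ell_0]$. Its *weight* is the sum or integral of the numbers $\max|g''|$. A real function with spectrum in $\{|\xi|\le R|\xi_3|\}$ is a ridge sum of weight at most its Fourier norm of order 2.

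**Claim 4.4.** *$K_1(w)-1-|w|^2/2$ is a ridge sum of weight $O(\ell_0^2)$.*

*Proof.* The function equals $\sum_{j\ge2}\binom{1/2}j|w|^{2j}$. With $n=2j$, the power $|w|^n$ is a sum of $3^{n/2}$ products $t_1\cdots t_n$ of the coordinates $\langle o_i,w\rangle$. Apply the polarization identity
$$t_1\cdots t_n=\frac1{n!}\sum_{S\subset[n]}(-1)^{n-|S|}\Big(\sum_{i\in S}t_i\Big)^n .$$
The resulting unit directions are nonnegative combinations of the $o_i$, so they have $\xi_3\ge1/\sqrt3$. The coefficients of degree $n$ have total size at most $3^{n/2}2^nn^n/n!\le10^n$. The weight is thus at most $\sum_{n\ge4}n^210^n\ell_0^{n-2}=O(\ell_0^2)$. ∎

The *cloud* at $x$ is the uniform measure on the six points $x\pm e_i/4$. Its covariance is $I/48$.

**Lemma 4.5.** *Let $0<h\le\ell$, with ℓ sufficiently small in terms of $R$ and $\ell_0$. Let*
$$\mathcal H(w)=1+\tfrac12|w|^2-\tfrac{1-\vartheta}2\operatorname{dist}(w,\mathbb L_h)^2+G(w),$$
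*where $G$ is a ridge sum of weight at most $\vartheta/10$ with $|G(0)|+|\nabla G(0)|\le\ell$. Then there is a probability measure μ of mean zero on the ball of radius $2R$ such that:*

1. *$H_\mu\le\mathcal H$ on $|w|\le\ell_0$, with equality on $|w|\le\ell$.*
2. *μ is the sum of a measure of mass $O(\ell)$ and two clouds of mass $\frac12+O(\ell)$ at $\pm e_3+O(\ell)$.*
3. *For $|w|,|\tilde w|\le\ell_0$, the points assigned differently by $w$ and $\tilde w$ have mass $O(|w-\tilde w|+h)$.*

*The implied constants depend only on $R$.*

*Proof.* We first make all the ridge functions convex. The function $\frac{1-\vartheta}2(|w|^2-\operatorname{dist}(w,\mathbb L_h)^2)$ is a sum of three convex functions of the coordinates $\langle o_i,w\rangle$. The second derivative of each consists of atoms of mass $(1-\vartheta)h$ on $h(\mathbb Z+\frac12)$.

What remains of $\mathcal H$ is $1+\frac\vartheta2|w|^2+G$. Add $\max|g''|\,t^2/2$ to each ridge function $g(t)$ of $G$, which makes it convex. In total this adds a form $\frac12\langle\Omega w,w\rangle$ with $0\le\Omega\le\frac\vartheta{10}I$. Put $S=(I-\Omega/\vartheta)^{1/2}$. Then
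$$\tfrac\vartheta2|w|^2-\tfrac12\langle\Omega w,w\rangle=\tfrac\vartheta2\sum_i\langle So_i,w\rangle^2 .$$
The directions $So_i$ are admissible, since $\|S\|\le1$, $\|S-I\|\le\frac1{10}$ and $R\ge3$.

So $\mathcal H$ is its affine part at 0 plus a superposition of convex ridge functions with $g(0)=g'(0)=0$. Apart from the three atomic ones, these have total weight at most 1.

Next, restrict each $g''$ to $[-\ell,\ell]$, keeping $g(0)=g'(0)=0$. This can only lower $g$, and it leaves $g$ unchanged on $[-\ell,\ell]$. Up to an affine function, the truncated term is
$$\frac12\int_{[-\ell,\ell]}|t-\langle\xi,w\rangle|\,g''(dt)=\int_{[-\ell,\ell]}\big|x_3-\langle w,(x',1)\rangle\big|\,\frac{\xi_3}2\,g''(dt),\qquad x=\frac{(\xi_1,\xi_2,t)}{\xi_3}.$$
Let $\mu_1$ be the superposition of these measures on vertical segments. It has mass $O(\ell)$, lies in the ball of radius $2R$, and satisfies assertion 3. The truncation of $\mathcal H$ equals $H_{\mu_1}$ plus an affine function with constant term $1+O(\ell)$ and gradient $O(\ell)$.

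Finally, add clouds of masses $p_\pm$ at points $x_\pm$ near $\pm e_3$. They lie on opposite sides of every plane with $|w|\le\ell_0$. Their contribution to $H_\mu$ is therefore affine there, and its four coefficients are, up to sign and order, the entries of $p_+(x_+,1)-p_-(x_-,1)$.

Matching the affine function above prescribes this difference, with value $(e_3,0)+O(\ell)$. Requiring mass one and mean zero prescribes the sum $p_+(x_+,1)+p_-(x_-,1)$, with value $(0,1)+O(\ell)$. The solution satisfies assertion 2, and assertion 1 follows. ∎

We can now define the dataset. The constants are fixed in the order γ; $q$ and ζ; $R$; ϑ; $\ell_0$; ℓ; κ. Each of the last three is sufficiently small in terms of the earlier ones. Then σ tends to zero. Put $h=\sigma/\sqrt2$, and choose $m$ and $a$ so that
$$\rho=r_m,\qquad h\asymp\rho^{1+7\gamma},\qquad a=\rho^{2\gamma}.$$
With these choices,
$$\rho^s\asymp h^2,\qquad\rho^{s-1}\asymp ah\rho^{5\gamma}. \tag{4}$$
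The ratchet will push with speed of order $ah$, so it overcomes the slope $\rho^{s-1}$.

Let $\mathcal R$ be a rotation with $\mathcal R\nu=e_3$, and identify $u$ with $w=\ell\mathcal Ru/4$. We regard $f$ and $U$ as objects in $w$-space, where $U\subset\{|w|\le\ell/2\}$. We write $A(w)$ for $\mathcal RA(u)$. Define
$$E_w=1-2\kappa f(w),\qquad\varphi(w)=K_{E_w}(w)-K_1(w)=K_1(w)\Bigg[\Big(1-2\kappa f(w)\frac{1+|w'|^2}{1+|w|^2}\Big)^{1/2}-1\Bigg].$$
Then $\varphi\le0$. Since $f$ has compact support, the smooth factors may be cut off, and the binomial series gives $\|\varphi\|_s\le C\kappa$. Let $\tilde\varphi$ be the function given by Lemma 4.2, applied in the variable $u$.

Fix a real Schwartz kernel of integral 1 with spectrum in the unit ball. Let $A^h$ be the convolution of $A(w)$ with this kernel rescaled to width $h$. Then
$$|A^h-A|\le Ch/\rho,\qquad|\nabla A^h|\le C/\rho,\qquad\|A^h\|_0\le C\rho^{-\gamma}.$$
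Set
$$\Theta(w)=\frac{ah^2}{2\pi}\sum_i\langle A^h(w),o_i\rangle\sin\frac{2\pi\langle o_i,w\rangle}h,$$
$$\mathcal H=K_1+\tilde\varphi-\tfrac{1-\vartheta}2\operatorname{dist}(\cdot,\mathbb L_h)^2+\Theta. \tag{5}$$

The spectrum of Θ lies within distance $1/h$ of the points $\pm2\pi o_i/h$, and hence in $\{|\xi|\le3|\xi_3|\}$. So Θ is a ridge sum of weight $O(a\rho^{-\gamma})=o(1)$, and its value and gradient are $o(1)$. The function $\tilde\varphi$ is a ridge sum whose weight, value and gradient are $O(\kappa)$. Together with Claim 4.4, this shows that Lemma 4.5 applies to (5).

Let μ be the resulting measure. Let $V$ be a dataset of $N=\lceil\sigma^{-5}\rceil$ points given by Theorem 2.3. Its halfspace moments are within $\sigma^2$ of those of μ. In particular, $F_V=F_\mu+O(\sigma^2)$ uniformly for bounded centroids.

Let $w_0$ correspond to $u_0=(-1+\rho)e_1$. The initial centroids $c^0$ are given by the formula for $\bar c_\pm$ in (2), evaluated at $H=K_1(w_0)$ and $y=\nabla K_1(w_0)$. By Claim 3.2(3), their bisector is $w_0$. The upper centroid has index 1.

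## 5 Analysis

We state the main theorem and prove it in Sections 5.1–5.3.

**Theorem 5.1** (Noise climbs). *For every $\varepsilon\in(0,1]$ there are $\kappa,C>0$ such that the following holds for all sufficiently small σ. There are a dataset $V\subset\mathbb R^3$ of $N=\lceil\sigma^{-5}\rceil$ points and two centroids $c^0$, all of norm at most $C$, with $F_V(c^0)\le\mathrm{OPT}+C\sigma^2$. Start from $c^0$ either the Gaussian iteration with noise σ, or the mini-batch iteration with $B=\lceil1/(24\sigma^2)\rceil$. Then with probability at least $1-\sigma$,*
$$F_V(c^t)\ge\mathrm{OPT}+\kappa\qquad\text{for all }\ \sigma^{-2-\varepsilon}\le t\le\sigma^{-10}.$$
*On the same event, up to time $\sigma^{-10}$, both clusters have at least $N/3$ points, and all centroid errors and one-step movements are at most $C\sigma\log(1/\sigma)$.*

We take $\gamma=\min(\varepsilon/11,1/25)$ and $L=\log(1/\sigma)$. Let $w_t$ be the bisector of $c^t$.

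### 5.1 Error analysis

Let $x$ be the coordinate vector of $w/h$ in the basis $o_i$. The formulas involving $x$ are written in this basis.

**Claim 5.2.** *There are matrices $M(w)$ and $\Sigma(w)$ for $w\in U$, each within ϑ of $I$, with*
$$\|M(w)-M(\tilde w)\|+\|\Sigma(w)-\Sigma(\tilde w)\|\le C(|w-\tilde w|+h),$$
*such that the following holds. Put*
$$\lambda(w)=\big((1-\vartheta)M(w),\,M(w),\,\Sigma(w),\,aA(w)\big).$$
*On a suitable probability space there are standard Gaussian vectors $Z_t$, each independent of the past, such that whenever $w_t\in U$, with conditional probability at least $1-Ce^{-L^2/C}$,*
$$x_{t+1}=x_t+\Psi_{\lambda(w_t)}(x_t)+\Sigma(w_t)Z_t+O(a\rho^{5\gamma}). \tag{6}$$
*On the same event $|Z_t|\le L$, and $c^{t+1}$ is within $O(\sigma L)$ of the cluster means.*

*Proof.* We first compute the exact step for μ. Ties go to the upper cluster, so $y$ is the limit of $\nabla H_\mu(w-te_3)$ as $t\downarrow0$. Since $\langle o_i,e_3\rangle>0$, this agrees with rounding halves down.

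On $U$ we have $H_\mu=\mathcal H$ and $\tilde\varphi=\varphi-\psi$. Equations (4) and (5), Lemma 4.1(a) and Lemma 4.2(3) give
$$\begin{aligned}H&=K_{E_w}(w)+O(h^2),\\ y&=(\nabla K_E)(w)\big|_{E=E_w}+h\Big[(1-\vartheta)(\lfloor x\rceil-x)+a\big(A_i(w)\cos2\pi x_i\big)_i\Big]+O(ah\rho^{5\gamma}).\end{aligned} \tag{7}$$
By Claim 3.2(3), the leading terms alone give $\Phi=w$. Let $M(w)$ be $\partial_y\Phi$ evaluated at these leading terms. It is Lipschitz in $w$. Since $\partial_y\Phi(0,1,0)=I$, it is within ϑ of $I$ for small ℓ and κ.

Taylor's formula now shows that the exact step moves $w$ by $hM(w)$ times the bracket in (7), up to $O(ah\rho^{5\gamma})$. Replacing μ by $V$ adds $O(\sigma^2)$, which is smaller.

We turn to the noise. In the Gaussian iteration, the two centroid errors are independent with covariance $\sigma^2I$.

In the mini-batch iteration, the centroids are a smooth function of the batch average of the bounded vector $(1_+(v),v1_+(v),v1_-(v))$, where $1_\pm$ indicate the two clusters. Apply Theorem 2.2 with $t=L^2/B$, and linearize. Outside an event of probability $Ce^{-L^2/C}$, the centroid errors are within $O(\sigma^2L^2)$ of a centred Gaussian pair. This pair has the covariance of the batch averages of $(v-\bar c_\pm)1_\pm(v)/p_\pm$. Its two members are therefore independent, with covariances $\mathrm{Cov}_\pm/(Bp_\pm)$, where $\mathrm{Cov}_\pm$ are the cluster covariances. By Lemma 4.5(2), these equal $\sigma^2(I+O(\ell))$.

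The bisector is a smooth function of the centroids. At $(e_3,-e_3)$, its derivative sends perturbations $(\epsilon_+,\epsilon_-)$ to
$$\tfrac12\big(\epsilon_-'-\epsilon_+',\ \epsilon_{+,3}+\epsilon_{-,3}\big).$$
Independent errors of covariance $\sigma^2I$ thus give covariance $\sigma^2I/2=h^2I$.

So in both models the noise in the bisector is $h\Sigma(w)Z_t+O(\sigma^2L^2)$, where $\Sigma(w)$ is symmetric and is within ϑ of $I$ for small ℓ. It is a smooth function of the cluster moments of order at most two. Lemma 4.5(3) therefore gives its continuity bound. ∎

### 5.2 Runtime analysis

Divide time into blocks of $n=\lceil\rho^{-6\gamma}\rceil$ iterations. Suppose a block starts at a plane $w$ whose $u$-coordinate is within $\rho/2$ of Γ. Condition on the past at that time, and consider the event that Claim 5.2 does not fail in the block.

Each step moves the plane by $O(hL)$. So throughout the block
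$$|w_t-w|=O(nhL)=O(\rho^{1+\gamma}L),$$
and $w_t$ stays in $U$. By Lemma 4.1(c), replacing $\lambda(w_t)$ by $\lambda(w)$ in (6) adds an error of $O(a\rho^\gamma L+\rho^{1+\gamma}L^2)$.

Lemma 4.3 therefore applies with $\lambda=\lambda(w)$ and $\varepsilon_1=a\rho^{\gamma/2}$. We have $|A|\le2$ and $\sqrt n\le na\rho^\gamma$. So outside the exceptional event of that lemma, the plane $w^*$ at the end of the block satisfies
$$|w^*-w-nh\omega aA(w)|\le\tfrac\zeta2\,nh\omega a+Cnha\big(\rho^{\gamma/2}+L\rho^\gamma\big)\le\zeta\,nh\omega a .$$
In the variable $u$, this is the hypothesis of Lemma 4.1(d) with
$$\Delta=4nh\omega a/\ell=O(\rho^{1+3\gamma}).$$

By induction on the blocks, the planes stay in $U$ as long as no exceptional event occurs. Up to time $\sigma^{-10}$, these events have total probability at most $C\sigma^{-10}e^{-L^2/C}\le\sigma$. Lemma 4.1(d) also shows that the $u$-coordinate of $w_t$ is within $3\rho$ of $e_1$ once $t$ exceeds
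$$Cn\rho^{-1-16\gamma}/\Delta=O(\rho^{-2-25\gamma})=o(h^{-2-11\gamma}).$$
Thus $f(w_t)=1$ for $\sigma^{-2-\varepsilon}\le t\le\sigma^{-10}$.

Each cluster contains one of the clouds, which gives the bound on cluster sizes. By (2) and (7), $c^0$ is within $O(h)$ of its cluster means, and successive cluster means differ by $O(hL)$. This gives the bound on the movements.

### 5.3 Cost analysis

Write $\mathrm{Var}=\int|x|^2d\mu$.

*The initial cost.* We have $f(w_0)=0$, so (7) gives $H_\mu(w_0)=K_1(w_0)+O(h^2)$. By Claim 3.2(1), the partition by $w_0$ has $E\ge1-O(h^2)$. Since $c^0$ is within $O(h)$ of the cluster means, (3) gives
$$F_\mu(c^0)\le\mathrm{Var}-1+O(h^2).$$

*The optimum.* Consider first two clouds of mass $\frac12$ exactly at $\pm e_3$. Separating them costs $1/16$. Any other partition puts into one cluster two points of mass $1/12$ at distance at least $3/2$, and so costs at least $3/32$. Hence $\pm e_3$ are the unique optimal centroids.

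By Lemma 4.5(2) and compactness, for small ℓ the optimal centroids of μ are close to $\pm e_3$, and their bisector satisfies $|w|\le\ell_0$. They form a fixed point of Lloyd's algorithm. Claim 3.2(2) and Lemma 4.5(1) then give
$$K_E(w)=H_\mu(w)\le\mathcal H(w)\le K_1(w)+O(h^2).$$
The last inequality uses $\tilde\varphi\le\varphi-\psi\le C\rho^s$ and (4). So $E\le1+O(h^2)$, and
$$\min F_\mu\ge\mathrm{Var}-1-O(h^2).$$

*The final cost.* When $w_t\in U$ and $f(w_t)=1$, equation (7) and Claim 3.2(3) give $E=1-2\kappa+O(h)$. By (3),
$$F_\mu(c^t)\ge\mathrm{Var}-1+2\kappa-O(h).$$

Since $F_V=F_\mu+O(\sigma^2)$, these three bounds complete the proof of Theorem 5.1. ∎

## 6 Consequences for δ-k-means

*Proof of Result 2.* Theorem 3.4 covers $k=2$ and $d\le2$. For $d\ge3$, apply Theorem 5.1 with $\varepsilon=1$ and with σ so small that $C\sigma\log(1/\sigma)<\delta/2$ and $N\ge k$. A successful Gaussian run is then a run of δ-k-means that climbs by at least $\kappa/2$.

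Embed $\mathbb R^3$ in $\mathbb R^d$. Add $k-2$ distinct points at a large constant distance, each with its own centroid. This at most halves the climb. Finally, rescale into the unit ball. The labels remain exact, the centroid errors shrink, and the climb changes by a constant factor. ∎

Rule (1) would stop this particular run at once. The next theorem, which is Result 3, shows that label errors can keep the rule from being triggered.

**Theorem 6.1** (Stopping threshold). *Consider δ-k-means with rule (1) and $0<\delta\le1$.*

1. *If every cluster always has at least $\beta N/k$ points and $\tau\ge\sqrt{2\delta/\beta}$, then the run stops, and its output costs at most $F_V(c^0)+2\delta$.*
2. *There are absolute constants $\kappa',C>0$ such that for all small δ there are a dataset in the ball of radius $C$ in $\mathbb R^3$ and a run with $k=4$ with the following properties. Every cluster always holds at least a seventh of the points. For every $0\le\tau\le\sqrt\delta/4$, the run stops with cost at least $F_V(c^0)+\kappa'$.*

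*Proof.* In a step that does not stop the run, $\frac1k\sum_j|c_j^t-\bar c_j|>\tau$. Under the hypotheses of part 1, this gives $\sum_jp_j|c_j^t-\bar c_j|^2\ge\beta\tau^2\ge2\delta$. By Claim 3.1, the cost falls by at least $3\delta/4$. So the run stops, and its last step raises the cost by at most $2\delta$.

For part 2, take a successful run from Theorem 5.1 with $\varepsilon=1$ and $\sigma=\delta/\log^2(1/\delta)$. Let $r=\sqrt{\delta/2}$. Around a new origin at a large constant distance, add $\lceil N/4\rceil$ copies of each of the four points $\pm e_3$ and $\pm re_1$. Give them two centroids at $\pm(e_3+re_1)/2$.

For the points $\pm re_1$, the squared distances to these two centroids differ by $2r^2=\delta$. So their labels may be exchanged, which moves the centroids to $\pm(e_3-re_1)/2$. By symmetry the exchange can be repeated at every step, and the cost of the added points does not change. The average movement of the four centroids is then at least $r/2=\sqrt{\delta/8}$, which exceeds $\tau+\delta/2$ for small δ.

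At time $\lceil\sigma^{-3}\rceil$, use exact labels instead. The added centroids stay in place, the other two move by $o(\delta)$, and the run stops. The original points make up about half of the data, so the cost has risen by at least $\kappa/3$. ∎

For a quantum implementation, the accuracy of single iterations therefore does not certify a long run. One also needs a limit on the number of iterations, a threshold of order $\sqrt\delta$, or a direct check of the cost. We leave open whether $D_{k,d}(\delta)\to0$ for $k\ge3$ and $d\le2$, and the rate of decay of $D_{2,2}$.

## References

- [Bar93] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
- [Bat93] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
- [BLMP24] J. Bolte, T. Le, É. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.
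- [BLP78] A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.
- [Bre93] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Trans. Inform. Theory* 39, 1993.
- [CDLT23] A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.
- [CRS+25] T. Chen, A. Ray, A. Seshadri, et al. Provably faster randomized and quantum algorithms for k-means clustering via uniform sampling. arXiv:2504.20982.
- [CS18] P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. arXiv:1710.11029.
- [DML21] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.
- [KLLP19] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: A quantum algorithm for unsupervised machine learning. NeurIPS 2019; arXiv:1812.03584.
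- [KM98] G. Koshevoy, K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4, 1998.
- [Koe93] R. Koenker. When are expectiles percentiles? *Econometric Theory* 9, 1993.
- [Llo82] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory* 28, 1982.
- [Rei02] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.
- [Río22] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.* 47, 2022.
- [RW98] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- [Sch23] G. Schwartzman. Mini-batch k-means terminates within O(d/ε) iterations. arXiv:2304.00419.
- [SMD22] G. So, G. Mahajan, S. Dasgupta. Convergence of online k-means. arXiv:2202.10640.
- [SSP24] A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
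- [TM17] C. Tang, C. Monteleoni. Convergence rate of stochastic k-means. arXiv:1610.04900.
- [vdVW96] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- [Whi35] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- [Zai87] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.
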